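\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm E}
\renewcommand{\P}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dto}{\stackrel{\sf d}{\longrightarrow}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmax}{argmax}
\allowdisplaybreaks

\begin{document}

\title{Limit theorems for maximizers of Chatterjee's rank correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a fixed covariate, Chatterjee's rank correlation and its multivariate version by Azadkia and Chatterjee are asymptotically normal. This paper finds the limit laws, for every $k$, when the covariate is chosen by maximizing the coefficient over $k$-dimensional linear projections in a smooth multi-index model. (a) For $k\le3$ the maximizer is asymptotically normal at the rate $(n\log n)^{1/4}$, and the recentered maximum has the semiparametrically efficient variance. (b) For $k=4$ the rate is $n^{1/4}$, and the limit is the peak of a stationary Gaussian field with parabolic drift. (c) For $k\ge5$ the limit is of cube-root type and the rate is $n^{(k-1)/(3k)}$, with a bias that is negligible for $k\le6$ and can dominate for $k\ge8$. The main tool is a joint Gaussian approximation for exponentially many coefficients under arbitrary dependence.
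\end{abstract}

\section{Introduction}

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, where $Y$ is real with a continuous distribution function $F_Y$, and let $R_i$ be the rank of $Y_i$. The coefficients of \citet{AC} and \citet{Ch21} are, respectively,
\begin{equation}\label{eq:xin}
\xi_n=\frac{6}{n^2-1}\sum_{i=1}^nR_i\wedge R_{N(i)}-\frac{2n+1}{n-1}
\quad\text{and}\quad
\xi_n=1-\frac{3}{n^2-1}\sum_{i=1}^n|R_i-R_{N(i)}|.
\end{equation}
In the first, $N(i)$ indexes the Euclidean nearest neighbor (NN) of $X_i$. In the second, $X$ is real and $N(i)$ indexes the right NN, with $N(i)=i$ at the largest point. All statements below cover both. They estimate the measure $\xi=6\int\Var\{\P(Y\ge y\mid X)\}\,dF_Y(y)$ of \citet{DSS}. \citet{LH} proved that they are asymptotically normal when the law is fixed and continuous and $Y$ is not a function of $X$.

Replacing $X$ by a function of $X$ cannot increase $\xi$, and leaves it unchanged exactly when no information about $Y$ is lost. Maximizing $\xi_n$ over projections is therefore a method of sufficient dimension reduction that needs no bandwidth, slicing or monotonicity. Its analysis requires the joint law of a continuum of coefficients, each with its own NN graph, which a central limit theorem (CLT) for one coefficient does not give.

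Write $X=(V,W)\in\R^k\times\R^q$ and, in the usual chart for $k$-dimensional subspaces,
\[
T_\theta=V+\theta W,\qquad\theta\in\R^{k\times q}\cong\R^p,\qquad p=kq.
\]
Let $\xi_n(\theta)$ and $\xi(\theta)$ be the sample and population coefficients of $(T_\theta,Y)$, with ties broken by index. For a compact set $\Theta$ with interior point $\theta_0$, let $\hat\theta_n$ be any measurable maximizer of $\xi_n(\cdot)$ on $\Theta$, and let $\hat\xi_n=\xi_n(\hat\theta_n)$. Put $T=T_{\theta_0}$ and $U=F_Y(Y)$. In $L^2[0,1]$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$, define
\[
I=\ind(\,\cdot\le U),\qquad G(t)=\E[I\mid T=t],\qquad e=I-G(T).
\]

\begin{assumption}\label{as}
(i) $Y$ is independent of $X$ given $T$, and is not almost surely a function of $T$.
(ii) $W$ has bounded support and a bounded density. The conditional density $f(t\mid w)$ of $T$ given $W=w$ is positive, smooth in $t$, and at most $Ce^{-c|t|}$. Each $t$-derivative of $\log f(t\mid w)$ of positive order is bounded by a polynomial in $|t|$, uniformly in $w$.
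(iii) $G:\R^k\to L^2[0,1]$ is smooth, each of its derivatives is polynomially bounded, and its differential $\dot G$ satisfies $\dot G(\cdot)a\not\equiv0$ for every nonzero $a\in\R^k$.
\end{assumption}

For example, let $V$ and $\varepsilon$ be standard normal, let $W$ be uniform on a cube, all independent, and set
\begin{equation}\label{eq:example}
Y=g(T)+\varepsilon.
\end{equation}
The assumption holds if $g$ is smooth with polynomially bounded derivatives and is not constant along any direction.

The limits involve the following quantities. Define a symmetric $p\times p$ matrix $H$ and a centered variable $\phi$ by
\begin{align*}
z^\top Hz&=12\,\E\big\|\dot G(T)\,z\,(W-\E[W\mid T])\big\|^2,\\
\phi&=6\big\{2\ip{G(T)}{I}-\|G(T)\|^2+h(U)\big\}-2\{\xi(\theta_0)+2\},
\end{align*}
where $h(u)=\E[G(T)(u)^2]$. Set $\sigma^2=\Var\phi$ and $\Lambda_n=n^{-1/2}\sum_i\phi_i$. Let $\kappa(t)=\E[\ip{e_1}{e_2}^2\mid T_1=T_2=t]$ and $\lambda(t)=\E[\ip{G(t)}{e}^2\mid T=t]$.

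We also need a \emph{moving Poisson model}. Given $(T,W)=(t,w_0)$, take a Poisson process of points $(x,w)$ with intensity $f(t\mid w)\,dx\,\P_W(dw)$, and add a point labelled $0$ at $(0,w_0)$. At ``time'' $s\in\R^{k\times q}$, place each point at $x+s(w-w_0)$ and form the directed NN graph. Let $M_{0j}(s)\in\{0,1,2\}$ count the edges between $0$ and $j$, and let $\deg_0(s)$ be the in-degree of $0$. Define
\begin{equation}\label{eq:gamma}
\gamma(s)=36\,\E\Big[\frac{\kappa(T)}2\sum_jM_{0j}(0)M_{0j}(s)+\lambda(T)\{\deg_0(0)-1\}\{\deg_0(s)-1\}\Big],
\end{equation}
and put $\tau^2=\gamma(0)$, $v(s)=2\{\gamma(0)-\gamma(s)\}$ and $v_0(s)=\lim_{\epsilon\downarrow0}v(\epsilon s)/\epsilon$. Let $\mathbb Z$ and $\mathbb B$ be the continuous centered Gaussian fields on $\R^p$ with
\[
\Cov\{\mathbb Z(z),\mathbb Z(z')\}=\gamma(z-z'),\qquad \mathbb B(0)=0,\qquad\Var\{\mathbb B(z)-\mathbb B(z')\}=v_0(z-z').
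\]
Propositions \ref{prop:mean} and \ref{prop:cov} below justify these definitions. The first also introduces the smooth approximation $\mu_n$ to $\E\xi_n(\cdot)$, its maximizer $\theta_n$, and its leading bias coefficient $\beta_1$.

\begin{theorem}[The maximizer]\label{thm:argmax}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(i)] If $k\le3$, then
\[
(n\log n)^{1/4}(\hat\theta_n-\theta_0)\dto N\Big(0,\ \tau\sqrt{\tfrac{2}{q(4-k)}}\,H^{-1}\Big).
\]
\item[(ii)] If $k=4$, then $n^{1/4}(\hat\theta_n-\theta_0)\dto\argmax_z\{\mathbb Z(z)-z^\top Hz/2\}$.
\item[(iii)] If $k\ge5$, then $n^{(k-1)/(3k)}(\hat\theta_n-\theta_n)\dto\argmax_z\{\mathbb B(z)-z^\top Hz/2\}$.

For $k=5,6$ one may replace $\theta_n$ by $\theta_0$. For $k=7$ this replacement shifts the limit by $H^{-1}\nabla\beta_1(\theta_0)$. For $k\ge8$, $n^{2/k}(\hat\theta_n-\theta_0)\to H^{-1}\nabla\beta_1(\theta_0)$ in probability.
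\end{enumerate}
\end{theorem}

For $k\le3$, let $\mathcal P\in(0,\infty)$ be the Pickands-type constant in \eqref{eq:pickands}, and put
\[
a_n=\sqrt{\tfrac{q(4-k)}2\log n},\qquad
b_n=a_n+\frac1{a_n}\log\frac{\mathcal P\,(2\pi\tau)^{p/2}\,a_n^{3p/2-1}}{\sqrt{\det H}}.
\]

\begin{theorem}[The maximum]\label{thm:max}
Suppose that Assumption \ref{as} holds.
\begin{enumerate}
\item[(i)] If $k\le3$, then
\[
\sqrt n\{\hat\xi_n-\xi(\theta_0)\}=\Lambda_n+\tau(b_n+\mathcal E_n/a_n),
\]
where $\mathcal E_n$ has a standard Gumbel limit. The variables $\mathcal E_n$, $\Lambda_n$ and $(n\log n)^{1/4}(\hat\theta_n-\theta_0)$ are asymptotically independent. In particular, $\sqrt n\{\hat\xi_n-\xi(\theta_0)\}-\tau a_n\dto N(0,\sigma^2)$.
\item[(ii)] If $k=4$, then $\sqrt n\{\hat\xi_n-\mu_n(\theta_n)\}$ converges in law to $\max_z\{\mathbb Z(z)-z^\top Hz/2\}$ plus an independent $N(0,\sigma^2)$ variable.
\item[(iii)] If $k\ge5$, then $\sqrt n\{\hat\xi_n-\mu_n(\theta_n)\}\dto N(0,\sigma^2+\tau^2)$.
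\end{enumerate}
\end{theorem}

The third theorem needs no model. For any pair $(X,Y)$, set
\begin{equation}\label{eq:star}
\xi_n^*=\frac6n\sum_{i=1}^n\big\{U_i\wedge U_{N(i)}+h_n(U_i)\big\},\qquad h_n(u)=\P(u\le U_1\wedge U_{N(1)}).
\end{equation}
Call the pair \emph{admissible} if $F_Y$ is continuous and $|X_1-X_2|\ne|X_1-X_3|$ almost surely.

\begin{theorem}[Many coefficients]\label{thm:many}
Let $Z_1,\ldots,Z_n$ be i.i.d. Consider $m$ admissible pairs, each a measurable function of $Z$ with a covariate of dimension at most $d$. Let $\boldsymbol\xi_n,\boldsymbol\xi_n^*\in\R^m$ collect the corresponding statistics, and let $\mathbf G\sim N(0,n\Cov\boldsymbol\xi_n^*)$. If all coordinates of $\mathbf G$ have variance at least $\underline\sigma^2>0$, then, with the supremum over rectangles,
\[
\sup_A\Big|\P\big\{\sqrt n(\boldsymbol\xi_n-\E\boldsymbol\xi_n)\in A\big\}-\P(\mathbf G\in A)\Big|\le C_d\,(1+\underline\sigma^{-1})\Big(\frac{\log^9(mn)}n\Big)^{1/8}.
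\]
\end{theorem}

Two propositions describe the mean and the noise of the criterion. Let $f_\theta$ be the density of $T_\theta$, let $G_\theta(t)=\E[I\mid T_\theta=t]$, and let $\omega_k$ be the volume of the unit ball in $\R^k$.

\begin{proposition}[Mean]\label{prop:mean}
Under Assumption \ref{as}, there are smooth functions $\beta_j$ such that, uniformly on $\Theta$,
\[
\E\xi_n(\theta)=\mu_n(\theta)+O(n^{-9/10}),\qquad\mu_n(\theta)=\xi(\theta)+\sum_{1\le j<k/2}n^{-2j/k}\beta_j(\theta).
\]
Here $\beta_1:=0$ for $k\le2$, and otherwise
\[
\beta_1(\theta)=\frac{3\,\Gamma(1+2/k)}{k\,\omega_k^{2/k}}\int f_\theta^{1-2/k}\,\ip{G_\theta}{\Delta G_\theta+2\dot G_\theta\nabla\log f_\theta}\,dt.
\]
The matrix $H=-\nabla^2\xi(\theta_0)$ is positive definite. For large $n$, $\mu_n$ has a maximizer $\theta_n$ with $\mu_n(\theta_n)-\mu_n(\theta)\ge c|\theta-\theta_n|^2$ on $\Theta$, and
$\theta_n=\theta_0+n^{-2/k}H^{-1}\nabla\beta_1(\theta_0)+O(n^{-4/k})$.
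\end{proposition}

\begin{proposition}[Covariance]\label{prop:cov}
Under Assumption \ref{as}, $\gamma$ is a stationary covariance function, $\tau>0$, and
\[
|\gamma(s)|\le C|s|^{-1/8},\qquad v(s)\le C|s|,\qquad v(s)=v_0(s)+o(|s|)\ \text{ as }s\to0.
\]
The function $v_0$ is continuous, positively homogeneous of degree one, and positive off the origin. Moreover, $\sup_{|s|\ge\epsilon}|\gamma(s)|<\tau^2$ for every $\epsilon>0$.
\end{proposition}

\begin{remark}
The variable $\phi$ is the efficient influence function of $\xi(T,Y)$; see \citet{KLRN}, \citet{DH} and \citet[Proposition 2]{NLLC}. The coefficient $\xi_n(\theta_0)$, computed at the true index, has the larger asymptotic variance $\sigma^2+\tau^2$. For $k\le3$, maximization turns the excess variance into a deterministic shift. This is an instance of superconcentration in the sense of \citet{Ch14}. The remainder $\mathcal E_n/a_n$ vanishes only logarithmically.
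\end{remark}

\begin{remark}
The maximizer is never root-$n$ consistent. Indeed, the limits in Theorem \ref{thm:argmax}(ii) and (iii) are symmetric, and letting $z\to0$ shows that they equal zero with probability at most $1/2$. So they are nondegenerate. Among $k\le7$, the rate is fastest at $k=7$, where it is $n^{2/7}$.
\end{remark}

\begin{remark}
For $k\ge7$ the bias term can be either zero or nonzero. If $W$ is symmetric and independent of $T$, then $\mu_n$ is symmetric about $\theta_0$, so $\theta_n=\theta_0$. In the other direction, take \eqref{eq:example} with $q=1$, $\theta_0=(0,a,0,\ldots,0)^\top$ and $g(t)=\sin(\omega t_1)+\eta\sum_{j\ge2}\sin t_j$. When $\eta=0$, the restriction of $\beta_1$ to the second axis is $K_\omega\int\psi_a^{1-2/k}$, where $\psi_a$ is the density of $V_2+aW$. Integration by parts shows that $K_\omega$ is negative and of order $\omega^2$ for large $\omega$. The integral tends to infinity with $a$, so its derivative is nonzero for some $a$. By continuity, $\nabla\beta_1(\theta_0)\neq0$ for small $\eta>0$, and then Assumption \ref{as} holds.
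\end{remark}

\subsection{Related literature}

The closest results fall into four groups.

\begin{enumerate}
\item[(1)] For one coefficient, \citet{LH} introduced the representation \eqref{eq:star}, with the limit of $h_n$ in place of $h_n$, and combined it with the normal approximation of \citet{Ch08}. \citet{Kroll} weakened the assumptions for Chatterjee's coefficient. Explicit variances are given by \citet{SDH} under independence, and by \citet{CGP} and \citet{GHL} in general. The split into an efficient part and an excess part is due to \citet{DH} and \citet{NLLC}. What we add is the behavior of the excess part as the graph moves.
\item[(2)] \citet{ACH} studied and corrected the bias of the Azadkia--Chatterjee coefficient. Expansions in powers of $n^{-2/k}$ like that of Proposition \ref{prop:mean} are familiar from NN entropy estimation \citep{BSY}.
\item[(3)] Gaussian approximation for many Chatterjee coefficients was used by \citet{OOW} under a null hypothesis of independence. Theorem \ref{thm:many} allows any dependence. Its proof joins the covariance identity of \citet{Ch08} to the smoothing method of \citet{CCK13,CCK17}.
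\item[(4)] Maximizing a Kendall-type correlation \citep{Han,Sherman} or distance covariance \citep{SY} gives root-$n$ estimators of an index under suitable conditions. The limit in Theorem \ref{thm:argmax}(iii) has the form found by \citet{KP} for discontinuous empirical criteria. We know of no published limit law for the maximizer of either coefficient in \eqref{eq:xin}.
\end{enumerate}

\subsection{Proof sketch}

Near $\theta_0$ we show that, in distribution,
\[
\xi_n(\theta)\approx\mu_n(\theta)+n^{-1/2}\big\{\Lambda_n+\mathbb Z\big(n^{1/k}(\theta-\theta_n)\big)\big\}.
\]
The NN graph renews itself when $\theta$ moves by $n^{-1/k}$, while the curvature of $\mu_n$ confines $\hat\theta_n$ to a window of width at most about $n^{-1/4}$. For $k\le3$ the window contains polynomially many nearly independent peaks, and extreme value theory selects one. For $k=4$ the two scales agree. For $k\ge5$ only the local roughness of $\mathbb Z$ matters, and the balance $r^2=n^{-1/2}(n^{1/k}r)^{1/2}$ gives $r=n^{-(k-1)/(3k)}$.

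For $k\ge5$ the approximation must be accurate below the scale $n^{-1/6+2/(3k)}$. The next two theorems reach $n^{-1/6}$ up to logarithms, which suffices for every $k$.

\begin{theorem}[H\'ajek representation with tails]\label{thm:hajek}
For an admissible pair, $\E\xi_n=6\,\E[U_1\wedge U_{N(1)}]-2+O(1/n)$ and, for $\log n\le t\le n^{1/3}$,
\[
\P\Big\{\sqrt n\,\big|\xi_n-\E\xi_n-(\xi_n^*-\E\xi_n^*)\big|>C\sqrt t\,n^{-1/6}\Big\}\le e^{-t}.
\]
The constants depend only on the dimension of the covariate.
\end{theorem}

An \emph{NN sum} is a statistic $n^{-1/2}\sum_i\psi(Z_i,Z_{N(i)})$ minus its mean, where $\psi$ is bounded and $N$ is built from an admissible covariate that is a function of $Z$.

\begin{theorem}[Gaussian comparison]\label{thm:gauss}
Let each coordinate of $\mathbf S\in\R^m$ be an NN sum or a difference of two NN sums; the covariates may all differ. Let $\mathbf G$ be any centered Gaussian vector in $\R^m$, let $\Delta$ be the largest absolute entry of $\Cov\mathbf S-\Cov\mathbf G$, and put $L=\log(mn)$. For $y\in(-\infty,\infty]^m$ and $\delta>0$,
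\[
\P(\mathbf G\le y-\delta)-{\rm err}\le\P(\mathbf S\le y)\le\P(\mathbf G\le y+\delta)+{\rm err},\qquad
{\rm err}=C\Big(\frac{L\Delta}{\delta^2}+\frac{L^{7/2}}{\delta^2\sqrt n}+\frac{L^2}{\delta^3\sqrt n}\Big).
\]
Here $C$ depends only on bounds for the functions $\psi$ and for the dimensions.
\end{theorem}

\section{Proof of the main results}

\paragraph{Notation.} Positive constants $c,C$ may change from line to line, and $n$ is large. We write $N_\theta(i)$ for the neighbor under $T_\theta$, $G_i=G(T_i)$, and $f=f_{\theta_0}$. We repeatedly use Stone's lemma \citep[Lemma 20.6]{BD}: in a finite subset of $\R^d$ without tied distances, a point is among the $K$ nearest neighbors of at most $C_dK$ others. The same is evident for right neighbors. Thus resampling one observation almost surely changes at most $C$ of the pairs $(Z_i,Z_{N(i)})$, and changes $\xi_n$ by at most $C/n$. This is enough for McDiarmid's inequality.

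\begin{proof}[Proof of Theorem \ref{thm:many}]
We may assume $L^9\le n$. Put $\delta=(L^5/n)^{1/8}$ and $\mathbf S=\sqrt n(\boldsymbol\xi_n^*-\E\boldsymbol\xi_n^*)$. By Theorem \ref{thm:hajek} with $t=L$, the vector $\sqrt n(\boldsymbol\xi_n-\E\boldsymbol\xi_n)$ is within $C\delta$ of $\mathbf S$ in every coordinate, outside an event of probability $1/n$. Theorem \ref{thm:gauss}, applied to $(\mathbf S,-\mathbf S)$ with $\Delta=0$, has ${\rm err}\le C(L^9/n)^{1/8}$. Finally, Nazarov's inequality \citep[Lemma A.1]{CCK17} says that moving every face of a rectangle by $C\delta$ changes its probability under $\mathbf G$ by at most $C\delta\sqrt L/\underline\sigma$.
\end{proof}

For the other two theorems we state three lemmas, proved in the appendix. Let $\Theta_n\subset\Theta$ be an $n^{-4}$-net that contains $\theta_n$ and has $O(n^{4p})$ points.

\begin{lemma}\label{lem:net}
With probability tending to one, $|\xi_n(\theta)-\xi_n(\theta')|\le C/n$ for all $\theta\in\Theta$ and $\theta'\in\Theta_n$ with $|\theta-\theta'|\le n^{-4}$.
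\end{lemma}

Define the NN sum $S_n(\theta)=\sqrt n\{\xi_n^*(\theta)-\E\xi_n^*(\theta)\}-\Lambda_n$.

\begin{lemma}\label{lem:cov}
Uniformly over $\theta,\theta'$ within $n^{-1/(5k)}$ of $\theta_0$, and with $s=n^{1/k}(\theta'-\theta)$,
\begin{gather*}
\Var\{S_n(\theta)-S_n(\theta')\}=v(s)+O\big(n^{-c}\{(|s|\wedge1)+n^{-1/3}\}\big),\\
\Var S_n(\theta)=\tau^2+O(n^{-c}),\qquad\Cov\{S_n(\theta),\Lambda_n\}=O(n^{-c}).
\end{gather*}
\end{lemma}

Proposition \ref{prop:cov} shows that $\mathbb Z/\tau$ satisfies the hypotheses of \citet[Theorem 2.1]{CL} with exponent one. That theorem gives a constant $\mathcal P\in(0,\infty)$ such that, for every bounded Jordan measurable set $D$ of positive volume,
\begin{equation}\label{eq:pickands}
\P\Big\{\sup_D\mathbb Z/\tau>u\Big\}\sim{\rm vol}(D)\,\Upsilon(u)\ \text{ as }u\to\infty,\qquad\Upsilon(u)=\mathcal Pu^{2p-1}e^{-u^2/2}.
\end{equation}

\begin{lemma}\label{lem:ext}
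Let $k\le3$, $\ell_n=n^{1/k-1/4}(\tau/a_n)^{1/2}$ and $\nu=N(0,H^{-1})$. Let $\mathcal S_n\subset\R^p$ be finite sets such that, for each $R$ and all large $n$, every point of $[-R,R]^p$ is within $n^{-2}$ of $\mathcal S_n$. Suppose that $d_n(z)\to z^\top Hz/2$ locally uniformly and that $d_n(z)\ge c|z|^2$ on $\mathcal S_n$. If $x(z)$ equals $x_1$ on a bounded box $A$ and $x_2$ elsewhere, then
\[
\P\Big\{\frac{\mathbb Z(\ell_nz)}\tau\le b_n+\frac{d_n(z)+x(z)}{a_n}\text{ for all }z\in\mathcal S_n\Big\}\to\exp\big\{-\nu(A)e^{-x_1}-\nu(A^c)e^{-x_2}\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorems \ref{thm:argmax} and \ref{thm:max}]
\textbf{Step I. Localization.} Let $\tilde\theta_n$ be a point of $\Theta_n$ nearest to $\hat\theta_n$. By Lemma \ref{lem:net}, $\xi_n(\tilde\theta_n)\ge\hat\xi_n-C/n$ with probability tending to one. McDiarmid's inequality and Proposition \ref{prop:mean} give $\max_{\Theta_n}|\xi_n-\mu_n|=O_\P(\sqrt{\log n/n})$, and hence $|\tilde\theta_n-\theta_n|=O_\P\{(\log n/n)^{1/4}\}$. So we may restrict attention to
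\[
\Theta_n^0=\{\theta\in\Theta_n:|\theta-\theta_0|\le n^{-1/(5k)}\}.
\]
Theorem \ref{thm:hajek} with $t=(4p+1)\log n$ gives, uniformly on this set,
\begin{equation}\label{eq:exp}
\sqrt n\{\xi_n(\theta)-\mu_n(\theta_n)\}=\Lambda_n+S_n(\theta)-\sqrt n\{\mu_n(\theta_n)-\mu_n(\theta)\}+O_\P\big(n^{-1/6}\sqrt{\log n}\big).
\end{equation}
Below, Theorem \ref{thm:gauss} is always used with $L=O(\log n)$, and $c_1>0$ is a sufficiently small constant.

\medskip\noindent\textbf{Step II. The case $k\le3$.} Here $\theta_n-\theta_0$ and $\mu_n(\theta_n)-\xi(\theta_0)$ are $O(n^{-2/3})$. Put
\[
z=n^{1/k}(\theta-\theta_n)/\ell_n,\qquad d_n(z)=a_n\sqrt n\{\mu_n(\theta_n)-\mu_n(\theta)\}/\tau.
\]
By Proposition \ref{prop:mean}, $d_n$ and the image of $\Theta_n^0$ satisfy the hypotheses of Lemma \ref{lem:ext}. For $A\subset\R^p$, define
\[
\mathcal M_n(A)=a_n\Big(\tau^{-1}\max_{\theta\in\Theta_n^0:\,z\in A}\big[\sqrt n\{\xi_n(\theta)-\xi(\theta_0)\}-\Lambda_n\big]-b_n\Big).
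\]
Compare $((S_n(\theta))_\theta,\Lambda_n)$ with the vector formed by the values $\mathbb Z(\ell_nz)$ and an independent $N(0,\sigma^2)$ variable. Lemma \ref{lem:cov} gives $\Delta=O(n^{-c})$. With $\delta=n^{-c_1}$, Theorem \ref{thm:gauss} has ${\rm err}\to0$, and $a_n\delta\to0$.

Let $A$ be a bounded box of positive volume. By \eqref{eq:exp} and Lemma \ref{lem:ext}, the triple
\[
\big(e^{-\mathcal M_n(A)},\ e^{-\mathcal M_n(A^c)},\ \Lambda_n\big)
\]
converges to three independent variables: exponentials with rates $\nu(A)$ and $\nu(A^c)$, and $N(0,\sigma^2)$. The smaller exponential has rate one and is independent of which of the two is smaller. It is the first with probability $\nu(A)$. Now $\mathcal E_n=\mathcal M_n(\R^p)+o_\P(1)$. Since the limits have no ties, the event that $\tilde\theta_n$ has its $z$-coordinate in $A$ agrees with $\{\mathcal M_n(A)>\mathcal M_n(A^c)\}$ up to probability $o(1)$. Thus $n^{1/4}(a_n/\tau)^{1/2}(\hat\theta_n-\theta_0)\dto\nu$, jointly with $\mathcal E_n$ and $\Lambda_n$ and independently of them. This proves part (i) of both theorems.

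\medskip\noindent\textbf{Step III. The case $k\ge4$.} Put
\[
r_n=n^{-(k-1)/(3k)},\qquad\epsilon_n=n^{1/k}r_n=nr_n^4=n^{-1/3+4/(3k)}.
\]
Now let $z=(\theta-\theta_n)/r_n$ and $d_n(z)=\{\mu_n(\theta_n)-\mu_n(\theta)\}/r_n^2$. Again $d_n(z)\ge c|z|^2$, and $d_n(z)\to z^\top Hz/2$ locally uniformly. By \eqref{eq:exp}, uniformly on $\Theta_n^0$,
\begin{equation}\label{eq:local}
r_n^{-2}\{\xi_n(\theta)-\xi_n(\theta_n)\}=\epsilon_n^{-1/2}\{S_n(\theta)-S_n(\theta_n)\}-d_n(z)+o_\P(1).
\end{equation}
Take $\delta=\epsilon_n^{1/2}n^{-c_1}$. Since $\epsilon_n^{-3/2}n^{-1/2}=n^{-2/k}$ and $\epsilon_n\ge n^{-1/3}$, the last two terms of ${\rm err}$ tend to zero. We use Theorem \ref{thm:gauss} twice.

First compare the differences $\pm\{S_n(\theta)-S_n(\theta_n)\}$ with a Gaussian vector of the same covariance. By Lemma \ref{lem:cov} their variances are at most $C\epsilon_n(1+|z|)$. A Gaussian union bound shows that, with probability tending to one, \eqref{eq:local} is at most $C\sqrt{(1+|z|)\log n}-c|z|^2$ throughout $\Theta_n^0$. As it vanishes at $z=0$, the points with $|z|>\log n$ may be discarded.

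Next, on $|z|\le\log n$, compare these differences with $\mathbb Z(\epsilon_nz)-\mathbb Z(0)$. Lemma \ref{lem:cov} and polarization give $\Delta\le Cn^{-c}\epsilon_n\log n$, so ${\rm err}\to0$ again. Hence, for the joint limit law of the maxima of \eqref{eq:local} over a box $A$ and over $A^c$, we may replace \eqref{eq:local} by
\[
\mathbb B_n(z)-d_n(z),\qquad\mathbb B_n(z)=\epsilon_n^{-1/2}\{\mathbb Z(\epsilon_nz)-\mathbb Z(0)\}.
\]

Proposition \ref{prop:cov} gives $\Var\{\mathbb B_n(z)-\mathbb B_n(z')\}\le C|z-z'|$. By Kolmogorov's criterion and convergence of covariances, $\mathbb B_n$ converges weakly, for the topology of locally uniform convergence, to $\mathbb B$ if $k\ge5$. If $k=4$, it equals $\mathbb Z-\mathbb Z(0)$. Dudley's bound gives $\E\sup_{|z|\le R}|\mathbb B_n(z)|\le C\sqrt R$, and likewise for the limit. Markov's inequality on dyadic shells then shows that the supremum of $\mathbb B_n-d_n$ over $|z|>R$ tends to $-\infty$ in probability as $R\to\infty$, uniformly in $n$. So the two maxima converge jointly to the corresponding suprema of the limit field minus $z^\top Hz/2$.

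A continuous Gaussian field whose increments have positive variance almost surely attains its supremum at no more than one point \citep[Lemma 2.6]{KP}. Let $z^*$ be that point here. If $\P(z^*\in\partial A)=0$, the two suprema differ almost surely, and the first is larger exactly when $z^*\in A$. Since $\tilde\theta_n$ maximizes \eqref{eq:local} up to $o_\P(1)$, we get $r_n^{-1}(\hat\theta_n-\theta_n)\dto z^*$. The statements about $\theta_0$ follow from Proposition \ref{prop:mean}, because $n^{-2/k}/r_n=n^{(k-7)/(3k)}$. This proves Theorem \ref{thm:argmax}.

For $k=4$, make the second comparison with $S_n(\theta)$ in place of the differences and with $\Lambda_n$ appended, as in Step II. Then \eqref{eq:exp} gives Theorem \ref{thm:max}(ii). For $k\ge5$ we have shown that $\hat\xi_n-\xi_n(\theta_n)=O_\P(r_n^2)=o_\P(n^{-1/2})$. Theorem \ref{thm:gauss} and Lemma \ref{lem:cov} give $\Lambda_n+S_n(\theta_n)\dto N(0,\sigma^2+\tau^2)$, which proves Theorem \ref{thm:max}(iii).
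\end{proof}

\appendix
\section{Proofs of the auxiliary results}

\subsection{Proof of Theorem \ref{thm:hajek}}

Let $F_n$ be the empirical law of the $U_i$, and let $A_n(u)=n^{-1}\sum_i\ind(u\le U_i\wedge U_{N(i)})$, so that $\E A_n=h_n$. Both coefficients satisfy
\[
\xi_n=6\int A_n\,dF_n-2+O(1/n).
\]
For the second, use $|a-b|=a+b-2(a\wedge b)$ and $\sum_iR_{N(i)}=n^2/2+O(n)$. Resampling observation $1$ changes $A_n$ by at most $C/n$ uniformly. Hence $\E\int A_n\,dF_n=\E A_n(U_1)=\int h_n\,du+O(1/n)$, which is the first claim. It also follows that
\[
\xi_n-\E\xi_n-(\xi_n^*-\E\xi_n^*)=6\mathcal R+O(1/n),\qquad\mathcal R=\int(A_n-h_n)(dF_n-du).
\]
Split $[0,1]$ into $J=\lceil n^{2/3}\rceil$ equal intervals $J_l$ with left endpoints $u_l$. In-degrees are bounded, so $A_n$ oscillates by at most $CF_n(J_l)$ on $J_l$, and $h_n$ by at most $C/J$. Therefore
\[
|\mathcal R|\le C\max_l\{F_n(J_l)+1/J\}+\max_l|A_n(u_l)-h_n(u_l)|\,\sum_l|F_n(J_l)-1/J|.
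\]
The last sum has mean at most $\sqrt{J/n}$. By Bernstein's and McDiarmid's inequalities, with probability at least $1-e^{-t}$ the first maximum is at most $Cn^{-2/3}$, the second is at most $C\sqrt{t/n}$, and the sum is at most $Cn^{-1/6}$. Thus $|\mathcal R|\le C\sqrt t\,n^{-2/3}$.\qed

\subsection{Proof of Theorem \ref{thm:gauss}}

\textbf{Step I. Interpolation.} Let $\varphi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put
\[
\Phi(x)=\varphi\Big(\frac1{2L}\log\sum_\alpha e^{2L(x_\alpha-y_\alpha)/\delta}\Big).
\]
Then $\ind(x\le y)\le\Phi(x)\le\ind(x\le y+\delta)$. Direct differentiation bounds the sum of the absolute second partial derivatives by $CL/\delta^2$, and that of the third by $CL^2/\delta^3$. It suffices to prove $|\E\Phi(\mathbf S)-\E\Phi(\mathbf G)|\le{\rm err}$; the lower bound then follows by shifting $y$.

Let $Z=(Z_1,\ldots,Z_n)$ and let $Z'$ be an independent copy. Obtain $Z^{[j]}$ by replacing the first $j$ observations with their copies, and $Z^{(j)}$ by replacing only the $j$th. For bounded $\zeta_1,\zeta_2$ with $\E\zeta_1(Z)=0$, telescoping and exchanging $Z_j$ with $Z_j'$ give
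\begin{equation}\label{eq:identity}
\E[\zeta_1(Z)\zeta_2(Z)]=\frac12\sum_j\E\big[\{\zeta_1(Z^{[j-1]})-\zeta_1(Z^{[j]})\}\{\zeta_2(Z)-\zeta_2(Z^{(j)})\}\big].
\end{equation}
In particular, $\Cov\mathbf S$ is the mean of the matrix
\[
Q_{\alpha\alpha'}=\frac12\sum_j\{S_\alpha(Z^{[j-1]})-S_\alpha(Z^{[j]})\}\{S_{\alpha'}(Z)-S_{\alpha'}(Z^{(j)})\}.
\]
Each difference here is at most $C/\sqrt n$ in absolute value.

Take $\mathbf G$ independent of $(Z,Z')$ and differentiate $\E\Phi(\sqrt u\,\mathbf S+\sqrt{1-u}\,\mathbf G)$ in $u$. Use Gaussian integration by parts for the terms in $\mathbf G$. For those in $\mathbf S$, use \eqref{eq:identity} with $\zeta_1=S_\alpha$ and $\zeta_2=\partial_\alpha\Phi(\sqrt u\,\mathbf S+\sqrt{1-u}\,\mathbf G)$, and expand $\zeta_2$ to first order with integral remainder. This yields
\[
|\E\Phi(\mathbf S)-\E\Phi(\mathbf G)|\le\frac{CL}{\delta^2}\Big(\Delta+\E\max_{\alpha,\alpha'}|Q_{\alpha\alpha'}-\E Q_{\alpha\alpha'}|\Big)+\frac{CL^2}{\delta^3\sqrt n}.
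\]

\noindent\textbf{Step II. Concentration of $Q$.} Pool the $2n$ points of $Z$ and $Z'$. For each covariate, give every point the ordered list of its $K=\lceil20L\rceil$ nearest (right) neighbors in the pool, or of all of them if there are fewer. In each of the samples $Z^{[j]}$ and $Z^{(j)}$, define the truncated neighbor of a point as the first member of its list that belongs to that sample, or as the point itself if there is none. Let $\tilde Q$ be $Q$ computed with truncated neighbors.

A truncated neighbor differs from the true one only if a list of length $K$ misses the sample. By exchangeability this has probability at most $(2/3)^K$ for each covariate, point and sample. Hence $\P(\tilde Q\ne Q)\le C/n$. A truncated neighbor other than the point itself is the true neighbor, so the differences in $\tilde Q$ are still at most $C/\sqrt n$.

Fix an entry of $\tilde Q$, which involves at most four covariates, and resample the pair $(Z_i,Z_i')$. By Stone's lemma, at most $CK$ points have index $i$ or have a point of index $i$ on their list, before or after resampling. Every other point keeps its list, and hence its contribution to every sample. A point contributes to the $j$th summand only if it, or a member of its list, has index $j$. Thus at most $CK^2$ summands change, each by at most $C/n$. McDiarmid's inequality shows that every entry of $\tilde Q$ is sub-Gaussian with parameter $CK^2/\sqrt n$. As all entries of $Q$ and $\tilde Q$ are bounded by $C$, we obtain $\E\max|Q-\E Q|\le CL^{5/2}/\sqrt n$.\qed

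\subsection{Proof of Proposition \ref{prop:mean}}

\textbf{Step I. Expansion.} With $\vartheta=\theta-\theta_0$,
\[
f_\theta(t)=\E f(t-\vartheta W\mid W),\qquad f_\theta(t)G_\theta(t)=\E[f(t-\vartheta W\mid W)\,G(t-\vartheta W)].
\]
So, uniformly over bounded $\theta$, $f_\theta(t)\le Ce^{-c|t|}$, and all derivatives of $\log f_\theta(t)$ and $G_\theta(t)$ of positive order in $(t,\theta)$ are polynomially bounded in $t$. Also $\xi(\theta)=6\E\|G_\theta(T_\theta)\|^2-2$. Since $U_i\wedge U_j=\ip{I_i}{I_j}$, Theorem \ref{thm:hajek} gives
\[
\E\xi_n(\theta)=6\,\E\ip{G_\theta(T_{\theta,1})}{G_\theta(T_{\theta,N_\theta(1)})}-2+O(1/n).
\]

Condition on $T_{\theta,1}=t$ with $f_\theta(t)\ge n^{-19/20}$, which forces $|t|\le C\log n$. Let $R$ be the distance to the NN, let $\Pi(r)=\P(|T_\theta-t|\le r)$, and put $\bar R=\{\Pi(R)/(\omega_kf_\theta(t))\}^{1/k}$. On a ball of radius $n^{-c}$ about $t$, the density is $f_\theta(t)\{1+o(1)\}$. Hence, for small $c$, $R\le n^{-c}$ outside an event whose probability is smaller than every power of $n$. As $\Pi(R)$ is ${\rm Beta}(1,n-1)$,
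\[
\E\bar R^{\,l}=\Gamma(1+l/k)\{n\omega_kf_\theta(t)\}^{-l/k}\{1+O(1/n)\}.
\]

Given $R=r$, the neighbor has density proportional to $f_\theta$ on the sphere of radius $r$. Averages of smooth functions over spheres and balls have Taylor expansions in even powers of the radius. In particular $\bar R/R$ has such an expansion, with constant term one. Inverting it, we find that on $\{R\le n^{-c}\}$ the conditional mean of the inner product given $R$ is
\[
\sum_{0\le j<k/2}\chi_j(t,\theta)\bar R^{2j}+O(\bar R^k\log^Cn).
\]
Each $\chi_j$ is a polynomial in the derivatives of $\log f_\theta$ and in inner products of $G_\theta$ and its derivatives. The spherical mean formula gives
\[
\chi_0=\|G_\theta\|^2,\qquad\chi_1=(2k)^{-1}\ip{G_\theta}{\Delta G_\theta+2\dot G_\theta\nabla\log f_\theta}.
\]
For the right NN, the mean is simply $\chi_0+O(R\log^Cn)$, and $\E[R;R\le n^{-c}]\le C/\{nf_\theta(t)\}$.

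Integrate against $f_\theta(t)\,dt$. The remainder contributes $O(n^{-1}\log^Cn)$. The set $\{f_\theta<n^{-19/20}\}$ contributes $O(n^{-9/10})$, both to the exact expression and to each term $\int f_\theta(nf_\theta)^{-2j/k}\chi_j$. This is because $2j<k$ and every positive power of $f_\theta$ is integrable against polynomials. The expansion follows, with
\[
\beta_j(\theta)=6\,\Gamma(1+2j/k)\,\omega_k^{-2j/k}\int f_\theta^{1-2j/k}\chi_j\,dt.
\]
These functions and $\xi(\cdot)$ are smooth by dominated convergence.

\medskip\noindent\textbf{Step II. Identification.} Assumption \ref{as}(i) gives $G_\theta(T_\theta)=\E[G(T)\mid T_\theta]$, so
\[
\xi(\theta_0)-\xi(\theta)=6\,\E\big\|G(T)-\E[G(T)\mid T_\theta]\big\|^2.
\]
Substituting $G(T)=G(T_\theta)-\dot G(T_\theta)\vartheta W+O_{L^2}(|\vartheta|^2)$ shows that this equals $\vartheta^\top H\vartheta/2+o(|\vartheta|^2)$. If $z^\top Hz=0$, positivity of $f(t\mid w)$ implies $\dot G(t)z(w-w')=0$ for all $t$ and $\P_W^{\otimes2}$-almost all $(w,w')$. These differences span $\R^q$, so $z=0$ by Assumption \ref{as}(iii).

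If $\xi(\theta)=\xi(\theta_0)$, then $G(T)$ is a function of $T_\theta$. By positivity and continuity, $G(t-\vartheta w)=G(t-\vartheta w')$ for all $t$ and all $w,w'$ in the support of $W$. The differences $w-w'$ fill a neighborhood of zero by Steinhaus's theorem. Hence $\dot G(\cdot)\vartheta\equiv0$ and $\vartheta=0$. Thus $\theta_0$ is the unique maximizer of $\xi(\cdot)$ and is nondegenerate. Since $\mu_n-\xi=O(n^{-2/k})$ together with its derivatives, the remaining claims follow from Taylor's theorem.\qed

\subsection{Proof of Proposition \ref{prop:cov}}

Define the sequence
\[
\mathcal Y(s)=6\Big(\sqrt{\lambda(T)}\{\deg_0(s)-1\},\ \big(\sqrt{\kappa(T)/2}\,M_{0j}(s)\big)_j\Big),
\]
whose $\ell^2$ norm is almost surely at most $C$. The maps $(x,w)\mapsto(x+s(w-w_0),w)$ preserve the Poisson law. Hence $\E[\mathcal Y(s)\cdot\mathcal Y(s')]=\gamma(s'-s)$, so $\gamma$ is a covariance function and $v(s)=\E|\mathcal Y(s)-\mathcal Y(0)|^2$. Moreover $\kappa(t)$ is the squared Hilbert--Schmidt norm of the conditional covariance of $I$. It vanishes only if $U$ is degenerate given $T=t$, so $\tau>0$.

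Cover $\R^k$ by finitely many cones with nonempty interior, within each of which all angles are less than $\pi/3$. We use the following standard fact.

\begin{quote}
$(*)$ If every cone contains a point within distance $r$ of the origin, then all edges at the origin have length at most $r$ and are determined by the points within distance $2r$.
\end{quote}

\noindent\textbf{Step I. Large $s$.} Condition on $(t,w_0)$. At either time $0$ or time $s$, the hypothesis of $(*)$ fails with probability at most $Ce^{-cf(t)r^k}$. A point within $2r$ of the origin at both times has $|s(w-w_0)|\le4r$. By Assumption \ref{as}(ii), the expected number of such points is at most $Cr^{k+1}/|s|$. Outside these exceptional events the two graphs share no edge at $0$. Also, the two in-degrees then coincide with bounded functions of disjoint parts of the Poisson process, which are independent. The Mecke formula gives $\E[\deg_0(s)\mid t,w_0]=1$. Thus
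\[
|\gamma(s)|\le Cr^{k+1}/|s|+C\,\E e^{-cf(T)r^k}\le Cr^{k+1}/|s|+Cr^{-k/2}\int\sqrt f.
\]
Taking $r=|s|^{1/(2k+2)}$ proves the decay.

\medskip\noindent\textbf{Step II. Small $s$.} Let $|s|\le1$, and let $\mathcal J$ count the times $u\in[0,1]$ at which the edges at $0$ in the graph at time $us$ change. Rescale to unit intensity. As $f$ and $W$ are bounded, each point moves by at most a constant $C_0$. Let $r$ be the least radius within which every cone contains a point whose $C_0$-ball lies in that cone. Then $r$ has exponential tails. By $(*)$, only points initially within $2r+3C_0$ of the origin matter.

An edge can change only when two distances from a common point become equal, or, for right neighbors, when two points meet. Squared distances are quadratic in $u$, so this happens at most twice per triple. Therefore $\E\mathcal J\le C$, uniformly in $(t,w_0,s)$. By stationarity,
\begin{equation}\label{eq:change}
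\P\{\text{the edges at $0$ differ at times $0$ and $s$}\}\le C(|s|\wedge1)\quad\text{for all }s.
\end{equation}
In particular $v(s)\le C|s|$. Again by stationarity, for $|s|\le1$,
\[
\lfloor1/\epsilon\rfloor\,v(\epsilon s)=\E\sum_{l\le1/\epsilon}\big|\mathcal Y(l\epsilon s)-\mathcal Y((l-1)\epsilon s)\big|^2.
\]
The sum is at most $C\mathcal J$. As $\epsilon\to0$, it converges to the sum of the squared jumps of $u\mapsto\mathcal Y(us)$ on $[0,1]$. So $v_0(s)$ exists and is the mean of that sum. Homogeneity follows from its definition.

The triangle inequality gives $|\sqrt{v(\epsilon s)/\epsilon}-\sqrt{v(\epsilon s')/\epsilon}|\le C|s-s'|^{1/2}$. Thus the convergence is uniform on the unit sphere and $v_0$ is continuous. If $v_0(s)=0$ for some $s\ne0$, there are no jumps, so $\gamma(us)=\tau^2$ for all $u$. This contradicts Step I. Similarly, $|\gamma(s)|=\tau^2$ with $s\ne0$ would give $|\gamma(ls)|=\tau^2$ for every integer $l$, which is impossible. Continuity and decay now give the last claim.\qed

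\subsection{Proof of Lemma \ref{lem:net}}

Call a triple of distinct indices $(i,j,l)$ \emph{nearly tied} at $\theta'$ if the distances from $T_{\theta',i}$ to $T_{\theta',j}$ and to $T_{\theta',l}$ differ by at most $C_1n^{-4}$. Since $f_{\theta'}\le Ce^{-c|\cdot|}$, the density of $|T_{\theta'}-t|$ is bounded uniformly in $t$. So a given triple is nearly tied with probability at most $Cn^{-4}$. The probability that $4p+1$ disjoint nearly tied triples exist is at most $(C/n)^{4p+1}$. By a union bound, with probability tending to one each $\theta'\in\Theta_n$ has a set of at most $12p$ indices that meets all its nearly tied triples.

Moving $\theta'$ by $n^{-4}$ changes every distance by at most $Cn^{-4}$. So, for large $C_1$, $N_\theta(i)\ne N_{\theta'}(i)$ implies that $i$ and its first two neighbors at $\theta'$ are nearly tied. By Stone's lemma at $\theta'$, this holds for at most $C$ indices $i$. Each changes $\xi_n$ by $O(1/n)$.

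For right neighbors, use pairs at distance at most $C_1n^{-4}$ instead of triples. The right neighbor of $i$ can change only if $i$ or its right neighbor at $\theta'$ belongs to such a pair of consecutive points, and the same count applies.\qed

\subsection{Proof of Lemma \ref{lem:cov}}

Write $\epsilon=|s|\wedge1$. For right neighbors, the single loop $N(i)=i$ changes the normalized sums below by $O(n^{-1/2})$ and is ignored.

\medskip\noindent\textbf{Step I. Poisson comparison with relative error.} Let $\Psi$ be a bounded nonnegative function of $X_1$ and of the edges at observation $1$ in the graphs at $\theta$ and $\theta'$, invariant under relabelling the other observations. Let $\E^\circ\Psi$ be its mean in the moving Poisson model at times $0$ and $s$. We claim that
\begin{equation}\label{eq:poisson}
\E\Psi=\{1+O(n^{-c})\}\E^\circ\Psi+O(n^{-9/20}).
\end{equation}

Since $\int f^{1/10}<\infty$, we have $\P\{f(T)<n^{-1/2}\}=O(n^{-9/20})$. Condition on $(T_1,W_1)=(t,w_0)$ with $f(t)\ge n^{-1/2}$. Then $|t|\le C\log n$ and $r:=\{\log^2n/(nf(t))\}^{1/k}\le n^{-c}$. Describe another observation by $(y,w)$, where $y=T_\theta-T_{\theta,1}$, and consider the region
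\[
\{|y|\le2r\}\cup\{|y+(\theta'-\theta)(w-w_0)|\le2r\}.
\]
On it, the density of $(y,w)$ relative to $dy\,\P_W(dw)$ is
\[
f\big(t+y-(\theta-\theta_0)(w-w_0)\mid w\big)=f(t\mid w)\{1+O(n^{-c})\}.
\]
The Poisson process with intensity $nf(t\mid w)\,dy\,\P_W(dw)$ has $O(\log^2n)$ points there on average. Restrict both this process and the other $n-1$ observations to the region. On configurations of at most $\log^3n$ points, the binomial and Poisson likelihoods have ratio $1+O(n^{-c})$. Under either law, outside an event of probability $O(1/n)$, there are at most that many points and the hypothesis of $(*)$ holds for both graphs. On this event the restricted configuration determines $\Psi$. Rescaling $y$ by $n^{1/k}$ proves \eqref{eq:poisson}.

The same argument, together with \eqref{eq:change}, gives two further facts:
\begin{itemize}
\item[(a)] outside an event of probability $O(n^{-9/20})$, every $j$ joined to $1$ in either graph has $\|G_j-G_1\|\le n^{-c}$;
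\item[(b)] the edges at $1$ differ in the two graphs with probability $O(\epsilon+n^{-9/20})$.
\end{itemize}

\noindent\textbf{Step II. Decomposition.} We have
\[
U_i\wedge U_j=\ip{e_i}{e_j}+\ip{G_j}{e_j}+\ip{I_i}{G_i}+\varrho_{ij},\qquad\varrho_{ij}=\ip{G_j-G_i}{I_i-e_j}.
\]
Let $M_{ij}(\theta)$, $\deg_j(\theta)$ and $h_{n,\theta}$ denote the edge counts, the in-degrees and the function $h_n$ at $\theta$. Summing over edges gives $S_n(\theta)=D_n(\theta)+K_n(\theta)-\E K_n(\theta)$, where
\begin{align*}
D_n(\theta)&=\frac6{\sqrt n}\Big[\sum_{i<j}M_{ij}(\theta)\ip{e_i}{e_j}+\sum_j\{\deg_j(\theta)-1\}\ip{G_j}{e_j}\Big],\\
K_n(\theta)&=\frac6{\sqrt n}\sum_i\big\{\varrho_{iN_\theta(i)}+(h_{n,\theta}-h)(U_i)\big\}.
\end{align*}

\noindent\textbf{Step III. The main term.} Given $X_1,\ldots,X_n$, the $e_i$ are independent and centered, so the inner products in $D_n$ are centered and uncorrelated. The covariance kernel of $e$ given $T=t$ is $G(t)(u\vee u')-G(t)(u)G(t)(u')$. Hence the conditional variance of $\ip{e_1}{e_j}$ is $\kappa(T_1)+O(\|G_j-G_1\|)$. By exchangeability, (a) and (b),
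\begin{align*}
\Var\{D_n(\theta)-D_n(\theta')\}=36\,\E\Big[&\frac{\kappa(T_1)}2\sum_j\{M_{1j}(\theta)-M_{1j}(\theta')\}^2\\
&+\lambda(T_1)\{\deg_1(\theta)-\deg_1(\theta')\}^2\Big]+O(n^{-c}\epsilon+n^{-9/20}).
\end{align*}
By \eqref{eq:poisson} and $v(s)\le C\epsilon$, this is $v(s)+O(n^{-c}\epsilon+n^{-9/20})$. In the same way $\Var D_n(\theta)=\tau^2+O(n^{-c})$.

The quadratic part of $D_n$ is orthogonal to $\Lambda_n$, so
\[
\E[D_n(\theta)\Lambda_n]=6\,\E\big[\{\deg_1(\theta)-1\}\,\E[\ip{G_1}{e_1}\phi_1\mid X_1]\big].
\]
This is $O(n^{-c})$, by \eqref{eq:poisson} applied to positive and negative parts and the identity $\E^\circ[\deg_0(0)\mid t,w_0]=1$.

\medskip\noindent\textbf{Step IV. The remainder.} Let $\zeta_i$ be a fixed bounded function of observations $i$, $N_\theta(i)$ and $N_{\theta'}(i)$. We claim that
\begin{equation}\label{eq:ES}
\Var\Big(n^{-1/2}\sum_i\zeta_i\Big)\le C\big(\E\zeta_1^2\,\log^2n+1/n\big).
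\end{equation}
Resample observation $n$. Call $i$ affected if $n\in\{i,N_\theta(i),N_{\theta'}(i)\}$ before or after resampling. There are at most $C$ affected indices. By the Efron--Stein inequality and symmetry between the two samples, the variance is at most $C\,\E\sum_{i\ {\rm affected}}\zeta_i^2$. Indices affected before resampling contribute at most $3\E\zeta_1^2$, by exchangeability. Any other index is affected only if the new point falls in one of its two NN balls (intervals, for right neighbors). Each ball has probability content at most $n^{-1}\log^2n$, outside an event of probability $O(n^{-2})$. This proves \eqref{eq:ES}.

Now $|\varrho_{ij}|\le2\|G_i-G_j\|$ and $h_{n,\theta}=\E[G_1G_{N_\theta(1)}]+O(1/n)$, with the product taken pointwise. So \eqref{eq:ES} and (a) give $\Var K_n(\theta)=O(n^{-c})$. The difference $\varrho_{1N_\theta(1)}-\varrho_{1N_{\theta'}(1)}$ vanishes when the two neighbors agree, and
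\[
\|h_{n,\theta}-h_{n,\theta'}\|^2\le2\,\E\|G_{N_\theta(1)}-G_{N_{\theta'}(1)}\|^2+O(1/n).
\]
Thus \eqref{eq:ES}, (a) and (b) give $\Var\{K_n(\theta)-K_n(\theta')\}=O(n^{-c}\epsilon+n^{-2/5})$. Combine these bounds with Step III by the Cauchy--Schwarz inequality. Since $(\epsilon n^{-2/5})^{1/2}\le n^{-1/30}(\epsilon+n^{-1/3})$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{lem:ext}}

The definition of $b_n$ gives, locally uniformly in $y$,
\begin{equation}\label{eq:level}
\ell_n^p\,\Upsilon(b_n+y/a_n)\to(2\pi)^{-p/2}(\det H)^{1/2}e^{-y}.
\end{equation}
The left side is at most $Ce^{-y/2}$ for $y$ bounded below. Work in the coordinates $s=\ell_nz$. Tile $\R^p$ by unit cubes and shrink each concentrically to side $1-\epsilon$. Keep the shrunken cubes that lie in $[-R\ell_n,R\ell_n]^p$ and do not meet $\ell_n\partial A$. By \eqref{eq:pickands}, \eqref{eq:level}, the bound $d_n\ge c|z|^2$ and a union bound, the probability of an exceedance in the discarded part has upper limit at most $C\epsilon+C\int_{|z|>R-1}e^{-c|z|^2}dz$.

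On each retained cube the threshold is constant up to $o(1/a_n)$. Put a grid of mesh about $\ell_n^{-\eta}$ in each cube, where $\eta>0$ is small. Since $v(s)\le C|s|$, the inequalities of Dudley and Borell show that the maxima of $\mathbb Z$ over a cube, over its grid, and over its points of $\ell_n\mathcal S_n$ differ by at most $\ell_n^{-\eta/4}=o(1/a_n)$. The exceptional probability is smaller than every power of $n$. By \eqref{eq:level}, changes of this size in the thresholds do not affect the limit.

We now compare the grid values with a vector that has the same law within each cube but is independent across cubes. The normal comparison lemma \citep[Theorem 4.2.1]{LLR} bounds the change in the probability of no exceedance by
\[
C\sum\frac{|\rho|}{\sqrt{1-\rho^2}}\exp\Big(-\frac{u^2}{1+|\rho|}\Big).
\]
Here the sum is over pairs of grid points in different cubes, $\rho$ is their correlation, and $u$ is the lowest threshold, so that $u^2=\{2p+o(1)\}\log\ell_n$. Let $\bar\rho=\sup_{|s|\ge\epsilon}|\gamma(s)|/\tau^2<1$. Split the pairs according to whether their distance is at most $\ell_n^\eta$, between $\ell_n^\eta$ and $\ell_n^{1/2}$, or larger. By Proposition \ref{prop:cov}, the three groups contribute at most $\ell_n^{o(1)}$ times
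\[
\ell_n^{\,p+3p\eta-2p/(1+\bar\rho)},\qquad\ell_n^{\,2p\eta-p/2},\qquad\ell_n^{\,2p\eta-1/16},
\]
respectively. All three tend to zero if $\eta$ is small enough.

The cubes may therefore be treated as independent. By \eqref{eq:pickands} and \eqref{eq:level}, their exceedance probabilities tend to zero uniformly, and their sum is a Riemann sum converging to $(1-\epsilon)^p\int_{[-R,R]^p}e^{-x(z)}\,\nu(dz)$. Let $\epsilon\to0$ and $R\to\infty$ to finish the proof.\qed

\end{document}
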